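# Nonconvergence and Dynamical Universality of the Subspace Constrained Mean Shift Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace constrained mean shift (SCMS) algorithm is the standard method for locating the ridges of a kernel density estimator. It increases the estimated density at every step, and its steps tend to zero. Whether its iterates always converge for the Gaussian kernel, as those of the mean shift algorithm do, has been an open question. We prove that they do not. For every ridge dimension $d\ge 4$, there is a finite data set and an open set of initial points from which the iterates accumulate on an entire closed curve in the estimated ridge. This follows from a universality theorem: up to an arbitrarily small $C^1$ error, any smooth flow on a sphere is the long-run dynamics of the Gaussian SCMS algorithm on some finite data set. In particular, the iterates can be chaotic. The Hessian has a uniform eigengap along all these sequences.

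## 1 Introduction

Density ridges summarize a point cloud by the curves and surfaces along which it concentrates (Eberly, 1996; Genovese et al., 2014). Let $p$ be a smooth density on $\mathbb R^D$ with Hessian eigenvalues $\lambda_1\ge\dots\ge\lambda_D$. Let $U(x)$ be the orthogonal projection onto the span of the last $D-d$ eigenvectors. The $d$-dimensional ridge of $p$ is
$$R_d=\{x: U(x)\nabla p(x)=0,\ \lambda_{d+1}(x)<0\}.$$
The SCMS algorithm of Ozertem and Erdogmus (2011) searches for the ridge of a kernel density estimator (KDE) by repeatedly adding the projected mean shift vector to the current point.

The output of the algorithm is meant to be the limit of this sequence, but the existence of that limit is known only under local conditions. Ghassabeh, Linder and Takahara (2013) showed that the density values increase and that the steps tend to zero. Zhang and Chen (2023) described algorithmic convergence as an open question. They obtained a linear rate near a regular ridge, under a further condition on the sequence. Qiao (2026) proved a uniform linear rate near the *stable* ridge, where the linearized iteration contracts transversally.

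For $d=0$, which is the mean shift algorithm, no condition is needed. The Gaussian KDE is analytic, and the Łojasiewicz inequality gives convergence for all data and all initial points (Yamasaki and Tanaka, 2024). One might expect the same for ridges. We show instead that the SCMS algorithm can reproduce essentially arbitrary dynamics.

*Main Results.* All results concern the Gaussian kernel, distinct and equally weighted data points, and the usual SCMS step. They hold whether the projection is computed from the KDE or from its logarithm.

- **Universality** (Theorem 3.1). Given a smooth vector field $V$ on the sphere $\Omega_m$, we construct a finite data set such that, for $d=m+3$ and an open set of initial points,
$$\|x^{(t)}-\iota(\gamma(T_t))\|=O(t^{-1/4}),\qquad T_{t+1}-T_t\asymp 1/t.$$
Here $\iota$ embeds $\Omega_m$ in the estimated ridge, and $\gamma$ is an integral curve of a field that is $C^1$-close to $V$.
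- **Nonconvergence** (Corollary 3.2). For every $d\ge4$, the iterates can accumulate on a closed curve. This happens for a positive fraction of the data points when they serve as initial points.
- **Chaos** (Corollary 3.3). Every hyperbolic basic set of a flow on a sphere is homeomorphic to the set of accumulation points of an SCMS sequence.
- **Random samples** (Corollary 3.4). For i.i.d. data from a fixed density, the iterates can pass the usual stopping test at every step while travelling arbitrarily many times around a circle of radius one.

*Other Related Literature.* Qiao and Polonik (2025) showed that the SCMS algorithm can miss part of a ridge. Their example concerns which points occur as limits, whereas in ours there is no limit.

The continuous SCMS flow is a horizontal gradient flow. For a prescribed non-integrable distribution, such a flow can accumulate on a cycle (Dinh, Kurdyka and Orro, 2009; see also Dinh and Kurdyka, 2014). Our setting is more rigid, because the distribution is determined by the objective function, and that function must be a finite Gaussian mixture.

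We borrow several ideas from other areas:

- Converting a small oscillation into a drift proportional to its enclosed area is classical in control theory (Brockett, 1989).
- Our oscillator resembles a Hopf bifurcation without parameters (Fiedler, Liebscher and Alexander, 2000).
- Deducing complicated dynamics from approximate realization of vector fields follows Poláčik (1991).
- The shadowing step is a standard argument for asymptotic pseudotrajectories (Benaïm and Hirsch, 1996).
- Our exact equal-weight quadrature is a simple case of the averaging sets of Seymour and Zaslavsky (1984).

The new ingredient is Lemma 4.1. It produces an exact degeneracy along a whole hypersurface of the ridge from conditions that are *linear* in the density. A finite mixture can therefore satisfy them.

*Outlines and Notations.* Section 2 recalls the algorithm, Section 3 states the main results, and Section 4 gives the construction. Section 5 discusses what remains open. All proofs are in the appendices.

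We write $\Omega_m$ for the unit sphere in $\mathbb R^{m+1}$. For $\chi,\chi^*\in\mathbb R^2$, we put $J\chi=(-\chi_2,\chi_1)$ and $\chi\wedge\chi^*=J\chi\cdot\chi^*$. The derivative of a function $\psi$ along a vector field $F$ is $F\psi$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

## 2 Preliminaries

### 2.1 The Gaussian KDE and the SCMS Algorithm

Let $\varphi_h$ be the $N(0,h^2I)$ density, in any dimension. The KDE of $X_1,\dots,X_n\in\mathbb R^D$ is $\hat p(x)=n^{-1}\sum_i\varphi_h(x-X_i)$. Its mean shift vector equals $h^2\nabla\log\hat p$, so the SCMS iteration is
$$x^{(t+1)}=x^{(t)}+h^2\,\hat U(x^{(t)})\,\nabla\log\hat p(x^{(t)}).\tag{1}$$
In the *density variant*, $\hat U$ projects onto the last $D-d$ eigenvectors of $\nabla^2\hat p$. In the *log-density variant*, $\nabla^2\log\hat p$ is used instead. We denote the corresponding eigenvalues and ridge by $\hat\lambda_j$ and $\hat R_d$.

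### 2.2 Subspace Constrained Gradient Ascent

As in Zhang and Chen (2023), we regard (1) as a subspace constrained gradient ascent (SCGA) iteration. For a smooth function $f$ and a number $\tau\ge0$, put
$$\mathsf H=\nabla^2f+\tau\nabla f\nabla f^T .$$
Let $F$ be the projection of $\nabla f$ onto the last $D-d$ eigenvectors of $\mathsf H$. The SCGA iteration with step size $\eta$ is
$$x^{(t+1)}=x^{(t)}+\eta F(x^{(t)}).\tag{2}$$
If $\hat p\propto e^{\theta f}$ with $\theta>0$, then (1) is (2) with $\eta=\theta h^2$. The log-density variant has $\tau=0$, and the density variant has $\tau=\theta$.

## 3 Universality and Nonconvergence of the SCMS Algorithm

### 3.1 The Universality Theorem

**Theorem 3.1** (Universality of the SCMS Algorithm). *Let $m\ge1$, $d=m+3$ and $D=4d-2$. Let $V$ be a smooth vector field on $\Omega_m$, and let $\delta>0$. There is a smooth positive density $p$ on $[-3,3]^D$, and for every sufficiently small $h$ a finite set $\mathcal X_h\subset\mathbb R^D$, whose empirical measure tends weakly to $p$ as $h\to0$, with the following property.*

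*For each variant of (1), there are an open set $\mathcal O\subset(-3,3)^D$ and a continuous surjection $\mathrm{pr}:\mathcal O\to\Omega_m$, both independent of $h$, such that the algorithm with data $\mathcal X_h$ and bandwidth $h$ satisfies (a)–(c).*

**(a) Regularity.** *For every $x^{(0)}\in\mathcal O$, both $\hat\lambda_d-\hat\lambda_{d+1}$ and $-\hat\lambda_{d+1}$ are bounded below by a positive constant along the sequence. Moreover, $\|x^{(t+1)}-x^{(t)}\|\asymp t^{-3/4}$.*

**(b) Every sequence follows an orbit.** *For every $x^{(0)}\in\mathcal O$, there are a smooth embedding $\iota:\Omega_m\to\hat R_d$, a vector field $V'$ with $\|V'-V\|_{C^1}<\delta$, an integral curve $\gamma$ of $V'$, and times $T_t$ such that*
$$\|\gamma(0)-\mathrm{pr}(x^{(0)})\|<\delta,\qquad T_{t+1}-T_t\asymp 1/t,\qquad \|x^{(t)}-\iota(\gamma(T_t))\|=O(t^{-1/4}).$$

**(c) Every orbit is followed.** *For one such pair $(\iota,V')$, every integral curve of $V'$ arises in (b) from some $x^{(0)}\in\mathcal O$.*

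The asymptotics are for $t\to\infty$ with the data, the bandwidth and the initial point fixed. The proofs of the theorem and its corollaries are in Appendix D.

### 3.2 Closed Curves, Chaos, and Random Samples

Since $T_t\to\infty$ and $T_{t+1}-T_t\to0$, the accumulation points of $x^{(t)}$ form exactly the image under $\iota$ of the $\omega$-limit set of $\gamma$.

**Corollary 3.2** (Nonconvergence). *Let $d\ge4$ and $D=4d-2$. For every sufficiently small $h$, there is a finite data set with the following property. For each variant, there is an open set of initial points whose SCMS sequences each have a smooth simple closed curve in $\hat R_d$ as their set of accumulation points. The fraction of the data lying in this open set is bounded away from zero as $h\to0$.*

A *hyperbolic basic set* of a flow is a compact, locally maximal hyperbolic set that is the $\omega$-limit set of one of its points.

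**Corollary 3.3** (Chaos). *Every hyperbolic basic set of a smooth flow on $\Omega_m$ is homeomorphic to the set of accumulation points of a Gaussian SCMS sequence on a finite data set, with $d=m+3$.*

Suspended horseshoes are examples. So is any closed manifold with a transitive Anosov flow, once it is embedded in a sphere as an attracting invariant submanifold.

The sets $\mathcal X_h$ are chosen to satisfy exact identities. Random samples do not satisfy them, but they display the same motion for arbitrarily long.

**Corollary 3.4** (Random Samples). *Take $p$ and $\mathcal O$ from Theorem 3.1 for the unit rotation field on $\Omega_1$ and $\delta=1/2$. Let $X_1,\dots,X_n$ be i.i.d. from $p$, with $h\to0$ and $nh^{D+4}/\log n\to\infty$. Fix $x^{(0)}\in\mathcal O$, a tolerance $\varepsilon_{\rm tol}>0$ and an integer $N$.*

*With probability tending to 1, there is a block of consecutive iterations on which $\|\hat U\nabla\hat p(x^{(t)})\|\le\varepsilon_{\rm tol}$ at every step. During this block, the third and fourth coordinates of $x^{(t)}$ stay within distance $1/2$ of the unit circle and go around it $N$ times.*

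**Remark 3.1.** These results are consistent with the local theory. At the accumulation points, the Jacobian of the ridge equations has rank $D-d-2$. This is excluded by the path smoothness condition of Zhang and Chen (2023) and by the stability condition of Qiao (2026). Corollary 3.2 shows that analyticity, an eigengap and a small bandwidth cannot replace such conditions.

## 4 Construction of the Densities and Data Sets

The mechanism is as follows. Two coordinates transverse to the ridge oscillate with amplitude about $\sigma^{1/2}$ and frequency about $\sigma$, where $\sigma$ decreases slowly. Each step uses up an amount of order $\sigma^3$ of the variable $\sigma$, so $\sigma_t\asymp t^{-1/2}$. The area swept per step is then of order $\sigma_t^2\asymp1/t$, which is not summable. Because the trailing eigenspaces are not integrable, this area becomes a displacement along the ridge, in a direction that we can prescribe.

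### 4.1 Assumptions and the Model Function

Put $l=m+1$ and $k=D-d=3l+4$. Write $x=(y,\zeta)\in\mathbb R^d\times\mathbb R^k$, where
$$y=(s,w),\quad w=(v,u),\qquad \zeta=(a,z,\bar\xi),\quad z=(z',z'',\xi).$$
Here $s,v\in\mathbb R$, while $u,a,z',z''\in\mathbb R^l$ and $\xi,\bar\xi\in\mathbb R^2$. We identify $w$ with the point $(0,w,0)$. Let $\Sigma=\{w:v=0,\ \|u\|=1\}$. Denote its closed $r$-neighborhoods in $\mathbb R^D$ and in $w$-space by $\mathcal N_r$ and $\mathcal W_r$.

For a smooth function $f$, put
$$\phi(y)=f(y,0),\qquad g=\nabla\phi,\qquad H=\nabla^2\phi,\qquad B(y)=\nabla^2_\zeta f(y,0).$$
Let $B_1$ be the symmetric matrix with $\zeta^TB_1\zeta=\|z\|^2+4\|\bar\xi\|^2-\|\xi-\bar\xi\|^2$. We call $f$ *admissible* if it satisfies the following conditions.

- **(B1)** (*Symmetry*) $f(y,-\zeta)=f(y,\zeta)$.
- **(B2)** (*Constant Slope*) On $\{s=0\}$, we have $\partial_s\phi=-1$ and $\partial_s^2\phi=0$.
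- **(B3)** (*Block Structure*) On $\{s=0\}$, we have $\partial_sB=B_1$ and, in the blocks $(a,z,\bar\xi)$,
$$B=\begin{pmatrix}K(w)&\Gamma(w)&0\\ \Gamma(w)^T&-I&0\\0&0&-2I\end{pmatrix}\tag{3}$$
for some matrices $K(w)$ and $\Gamma(w)$.

Extend $V$ smoothly to $\mathbb R^l$, and put $\rho=(\|u\|^2-1)/2$. Let $B^\epsilon(w)$ be the matrix (3) with
$$K=(-2-14v+35\rho)I,\qquad \Gamma z=(1-v+10\rho)z'+vz''+\epsilon\big(\xi_1u+50\rho\,\xi_2V(u)\big).$$
Our model function is
$$f_\epsilon=-s+v+\tfrac12\|u\|^2+\tfrac12\zeta^T\big(B^\epsilon(w)+sB_1\big)\zeta+Q,$$
where
$$Q=\Lambda v\|\xi\|^4-\big(18\rho+\Lambda'(s+v)\big)Q_*,\qquad Q_*=\|\xi\|^2\,(\xi\wedge\bar\xi).$$
It is admissible on all of $\mathbb R^D$. The constants $\Lambda,\Lambda'$ are fixed in Appendix B.2 and do not depend on $V$ or $\epsilon$.

We call a pair $(f,\tau)$ *$\kappa$-close* if $f$ is admissible on $\mathcal N_{2r}$ and
$$\|f-f_0\|_{C^{12}(\mathcal N_{2r})}+\tau\le\kappa .$$
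The statements below hold when $r$ is small enough and $\kappa$ is small enough given $r$. Their implied constants are uniform over all $\kappa$-close pairs.

### 4.2 The Drift Field

**Lemma 4.1.** *Let $(f,\tau)$ be $\kappa$-close.*

*(a) On $\mathcal N_{2r}$, the eigenvalues of $\mathsf H$ satisfy $\lambda_{d+1}\le-1/4$ and $\lambda_d-\lambda_{d+1}\ge1/4$. We have $F=(MZ,Z)$, where $M\in\mathbb R^{d\times k}$ and $Z\in\mathbb R^k$ are smooth and odd in $\zeta$. Write their Taylor expansions in $\zeta$, with coefficients depending on $y$, as*
$$M=M_1[\zeta]+M_3[\zeta]+O(\|\zeta\|^5),\qquad Z=A\zeta+Z_3[\zeta]+O(\|\zeta\|^5).$$

*(b) For every $w\in\mathcal W_{2r}$, zero is a semisimple eigenvalue of $A(0,w)$ of multiplicity two. The other eigenvalues have real part below $-1/2$. The kernel has a unique linear parametrization $\chi\mapsto E(w)\chi$ for which the $\xi$-component of $E\chi$ is $\chi$.*

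*(c) At $(0,w)$, put $\mu[\chi,\chi^*]=M_1[E\chi]E\chi^*$, and define $b(w)\in\mathbb R^d$ by*
$$\mu[\chi,\chi^*]-\mu[\chi^*,\chi]=2(\chi\wedge\chi^*)\,b(w).$$
*Then $b$ does not depend on $\tau$, and its $s$-component vanishes. As a vector field in $w$, it conserves*
$$\mathcal I(w)=\big(\phi(0,w),\ \|g(0,w)\|^2\big).$$

For the model, $\mathcal I=(v+\|u\|^2/2,\ 2+\|u\|^2)$. Thus $\Sigma$ is the regular level set $\{\mathcal I=c_0\}$, where $c_0=(1/2,3)$.

**Lemma 4.2.** *For $f=f_0$, the field $b$ vanishes on $\mathcal W_{2r}$. For $f=f_\epsilon$ with $\epsilon$ small, $b=\epsilon^2V$ on $\Sigma\cong\Omega_m$.*

Both lemmas are proved in Appendix A.

### 4.3 Long-Run Behavior of the SCGA Algorithm

Let $L(w)$ be the $2\times k$ matrix with $LE=I$ and $LA(0,w)=0$, and put $\Pi=I-EL$. With $M_1$ evaluated at $(0,w)$, define
$$\chi=L\zeta,\qquad \nu=\Pi Z,\qquad (\sigma,\tilde w)=y-G,\qquad G=M_1[E\chi]\big(\zeta-\tfrac12E\chi\big).\tag{4}$$
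With a fixed norm $\|\cdot\|_*$ specified in Appendix B.3, let
$$\mathcal G=\{x\in\mathcal N_r:\ 0<\sigma\le\bar\sigma,\ \ \tfrac12\le\|\chi\|^2/\sigma\le2,\ \ \|\nu\|_*\le\sigma^2\}.$$
A subscript $t$ indicates evaluation at $x^{(t)}$.

**Proposition 4.3.** *There are $\eta_0,\bar\sigma,\beta>0$ such that the following holds for every $\kappa$-close pair and every $0<\eta\le\eta_0$. Suppose that $x^{(0)}\in\mathcal G$ and $\|\mathcal I(\tilde w_0)-c_0\|\le\beta$.*

*(a) The sequence (2) stays in $\mathcal G\cap\mathcal N_{r/2}$, and*
$$\sigma_t\asymp(\sigma_0^{-2}+\eta t)^{-1/2},\qquad \|F(x^{(t)})\|\asymp\sigma_t^{3/2}.$$

*(b) There are an integral curve $w^*$ of $b$ and times $T_t$, with $T_0=0$, such that*
$$T_{t+1}-T_t\asymp\eta\sigma_t^2,\qquad \|\tilde w_t-w^*(T_t)\|=O(\sigma_t),\qquad \|x^{(t)}-w^*(T_t)\|=O(\sigma_t^{1/2}).$$

*(c) Conversely, let $0<\sigma_0\le\bar\sigma$, and let $w^\dagger\in\mathcal W_r$ satisfy $\mathcal I(w^\dagger)=c_0$. Then $w^*(0)=w^\dagger$ for some initial point as above with $\sigma=\sigma_0$, $\chi=(\sigma_0^{1/2},0)$, $\nu=0$ and $\tilde w=w^\dagger+O(\sigma_0)$.*

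*The implied constants do not depend on $\eta$, $t$ or $x^{(0)}$.*

The proof is in Appendix B.

### 4.4 Exact Realization by Finite Data Sets

Approximating the model is not enough, because admissibility consists of identities that must hold for every $w$. The next proposition, proved in Appendix C, shows that finitely many points can satisfy all of them.

**Proposition 4.4.** *Let $f$ be admissible on $\mathbb R^D$, let $\theta>0$, and let $p=e^{\theta f}/C_p$ be normalized on $[-3,3]^D$. For every sufficiently small $h$, there is a finite set $\mathcal X_h$ whose KDE makes $\hat f=\theta^{-1}\log(C_p\hat p)$ admissible. These sets can be chosen so that, as $h\to0$, their empirical measures tend weakly to $p$ and $\hat f\to f$ in $C^{12}([-2,2]^D)$.*

**Remark 4.1.** Any $D\ge4d-2$ can be used. Append coordinates $\bar z$ to $\zeta$ and add $-\|\bar z\|^2/2$ to the model. This adds a block $-I$ to (3) and to the matrix $A_0$ of Appendix A, and a zero block to $B_1$. The proofs are otherwise unchanged. Any bandwidth can also be obtained in Corollaries 3.2 and 3.3 by rescaling the data.

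## 5 Discussions

The Gaussian mean shift algorithm always converges, and we have shown that its subspace constrained version need not. Monotone ascent confines the accumulation points to a level set of the density inside the ridge. Within that level set, it places essentially no restriction on the motion. A small projected gradient therefore does not certify that the iterates have settled.

Three questions are not answered here.

1. Our construction needs $d\ge4$ and a large codimension. It says nothing about ridges of dimension at most three.
2. Our nonconvergent data sets are special, and Corollary 3.4 gives long transients rather than permanent motion. We do not know whether the algorithm converges for almost every data set in all dimensions.
3. Proposition 4.4 uses the product form of the Gaussian kernel. It does not cover the directional SCMS algorithm of Zhang and Chen (2023) with the von Mises kernel.

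## References

Benaïm, M. and Hirsch, M. W. (1996). Asymptotic pseudotrajectories and chain recurrent flows, with applications. *J. Dynam. Differential Equations* 8.

Brockett, R. W. (1989). On the rectification of vibratory motion. *Sensors and Actuators* 20.

Dinh, S. T. and Kurdyka, K. (2014). Horizontal gradient of polynomial functions for the standard Engel structure on $\mathbb R^4$. arXiv:1401.5399.

Dinh, S. T., Kurdyka, K. and Orro, P. (2009). Gradient horizontal de fonctions polynomiales. *Ann. Inst. Fourier* 59.

Eberly, D. (1996). *Ridges in Image and Data Analysis*. Kluwer.

Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* 33.

Fiedler, B., Liebscher, S. and Alexander, J. C. (2000). Generic Hopf bifurcation from lines of equilibria without parameters: I. Theory. *J. Differential Equations* 167.

Genovese, C. R., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2014). Nonparametric ridge estimation. *Ann. Statist.* 42.

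Ghassabeh, Y. A., Linder, T. and Takahara, G. (2013). On some convergence properties of the subspace constrained mean shift. *Pattern Recognition* 46.

Katok, A. and Hasselblatt, B. (1995). *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press.

Ozertem, U. and Erdogmus, D. (2011). Locally defined principal curves and surfaces. *J. Mach. Learn. Res.* 12.

Poláčik, P. (1991). Complicated dynamics in scalar semilinear parabolic equations in higher space dimension. *J. Differential Equations* 89.

Qiao, W. (2026). Stable density ridges: Consistency and convergence of subspace constrained mean shift. arXiv:2608.05112.

Qiao, W. and Polonik, W. (2025). Algorithms for ridge estimation with convergence guarantees. arXiv:2104.12314.

Seymour, P. D. and Zaslavsky, T. (1984). Averaging sets: A generalization of mean values and spherical designs. *Adv. Math.* 52.

Yamasaki, R. and Tanaka, T. (2024). Convergence analysis of mean shift. arXiv:2305.08463.

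Zhang, Y. and Chen, Y.-C. (2023). Linear convergence of the subspace constrained mean shift algorithm: From Euclidean to directional data. *Information and Inference* 12. arXiv:2104.14977.

## Appendix A: Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.**

**(a)** By (B1), $\mathsf H=\mathrm{diag}(H+\tau gg^T,B)$ at $\zeta=0$. For $f_0$ on $\Sigma$, we have $g=(-1,1,u)$ and $H=\mathrm{diag}(0,0,I)$. The eigenvalues of $B$ there are $(-3\pm\sqrt5)/2$, $-1$ and $-2$, all below $-1/3$.

The eigenvalue bounds follow by continuity. Also by continuity, the trailing eigenspace is a graph $\{(Mq,q):q\in\mathbb R^k\}$. Its invariance under $\mathsf H$ and the formula for orthogonal projection onto a graph give
$$\mathsf H_{yy}M+\mathsf H_{y\zeta}=M(\mathsf H_{\zeta y}M+\mathsf H_{\zeta\zeta}),\qquad Z=(I+M^TM)^{-1}(M^T\nabla_yf+\nabla_\zeta f).\tag{A.1}$$
Both $M$ and $Z$ are odd in $\zeta$ by (B1).

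**(b)** Let $N[\zeta]$ be the matrix with rows $(\partial_{y_i}B\,\zeta)^T$. The terms of (A.1) that are linear in $\zeta$ give
$$A\zeta=B\zeta+M_1[\zeta]^Tg,\qquad HM_1[\zeta]+N[\zeta]+\tau g(A\zeta)^T=M_1[\zeta]B.\tag{A.2}$$
Substituting the first equation into the second gives a Sylvester equation for $M_1[\zeta]$. Its solution is unique, because $H+\tau gg^T$ and $B$ have disjoint spectra. When $\tau=0$ and $He=\lambda e$, it gives
$$M_1[\zeta]^Te=(B-\lambda)^{-1}\partial_eB\,\zeta.\tag{A.3}$$

*Step 1: the model.* For $(f_\epsilon,0)$ on $\Sigma$, equations (A.2) and (A.3) give
$$A=B+B^{-1}(\partial_vB-B_1)+(B-I)^{-1}(u\cdot\partial_u)B.\tag{A.4}$$
When $\epsilon=0$, this is a constant matrix $A_0$ with two diagonal blocks. Below, each entry stands for a multiple of an identity matrix. On $(a,z',z'')$, the three terms of (A.4) are
$$\begin{pmatrix}-2&1&0\\1&-1&0\\0&0&-1\end{pmatrix}+\begin{pmatrix}15&2&-1\\16&3&-1\\-1&0&1\end{pmatrix}+\begin{pmatrix}-16&-4&0\\-13&-2&0\\0&0&0\end{pmatrix}=\begin{pmatrix}-3&-1&-1\\4&0&-1\\-1&0&0\end{pmatrix}.\tag{A.5}$$
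The characteristic polynomial of the sum is $(\lambda+1)^3$. On $(\xi,\bar\xi)$, we have
$$B=\begin{pmatrix}-1&0\\0&-2\end{pmatrix},\qquad B_1=\begin{pmatrix}0&1\\1&3\end{pmatrix},\qquad A_0=\begin{pmatrix}-1&1\\ 1/2&-1/2\end{pmatrix}.\tag{A.6}$$
This block of $A_0$ has eigenvalues $0$ and $-3/2$.

By continuity, $A(0,w)$ has exactly two eigenvalues near zero for every $\kappa$-close pair, counted with multiplicity. The others have real part below $-1/2$. It remains to show that the kernel has dimension at least two.

*Step 2: the kernel persists for $\tau=0$.* At $(0,w)$, define
$$\mathcal Z=\{\zeta:a=0,\ \bar\xi=\xi\},\qquad \mathcal K=\{(a,\Gamma^Ta^*,0):a,a^*\in\mathbb R^l\}.$$
Then $\dim\mathcal Z=2l+2$ and $\dim\mathcal K\le2l$. By (3), $\mathcal K$ is invariant under $B$, and hence under its resolvents.

By (B2), the unit vector $e_s$ satisfies $He_s=0$ and $g\cdot e_s=-1$. Complete it to an orthonormal eigenbasis of $H$ by vectors $e_i$ in $w$-space, with eigenvalues $\lambda^{(i)}$. By (A.2) and (A.3),
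$$A\zeta=B^{-1}(B^2-B_1)\zeta+\sum_i(g\cdot e_i)(B-\lambda^{(i)})^{-1}\partial_{e_i}B\,\zeta .$$
For $\zeta\in\mathcal Z$, we have $B_1\zeta=(0,z,4\bar\xi)$. Therefore
$$(B^2-B_1)\zeta=\big((K-I)\Gamma z,\ \Gamma^T\Gamma z,\ 0\big)\in\mathcal K,\qquad \partial_{e_i}B\,\zeta=(\partial_{e_i}\Gamma\, z,0,0)\in\mathcal K.$$
So $A\mathcal Z\subset\mathcal K$, and $\dim(\ker A\cap\mathcal Z)\ge2$.

*Step 3: general $\tau$.* Suppose that $A\zeta=0$ for $\tau=0$. Then the same matrix $M_1[\zeta]$ solves (A.2) for every $\tau$, again with $A\zeta=0$. By uniqueness and Step 1, the kernel is two-dimensional and lies in $\mathcal Z$. Neither the kernel nor the restriction of $M_1$ to it depends on $\tau$.

The kernel is close to $\ker A_0=\{a=z'=z''=0,\ \xi=\bar\xi\}$, so $E$ is well defined. The product $EL$ is a spectral projection. Hence $E$ and $L$ are smooth in $w$ and depend continuously on $(f,\tau)$.

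**(c)** Independence of $\tau$ follows from Step 3, so take $\tau=0$. For $\zeta,\zeta^*\in\ker A\subset\mathcal Z$, equations (A.2) and (A.3) give
$$\begin{aligned}
e_s\cdot M_1[\zeta]\zeta^*&=\big\langle B^{-1}(0,z,0),(0,z^*,0)\big\rangle-2\,\bar\xi\cdot\bar\xi^*,\\
g\cdot M_1[\zeta]\zeta^*&=-\zeta^TB\zeta^*,\\
Hg\cdot M_1[\zeta]\zeta^*&=-\zeta^T(B^2+\partial_gB)\zeta^*.
\end{aligned}$$
All three forms are symmetric, so $b$ is orthogonal to $e_s$, $g$ and $Hg$. Since $g=\nabla\phi$ and $2Hg=\nabla\|g\|^2$, this proves (c). ∎

**Proof of Lemma 4.2.** For $f_0$, the block (A.6) is the same for every $w$. The kernel is therefore $\ker A_0$, which every $w$-derivative of $B$ annihilates. By (A.3), the $w$-components of $\mu$ vanish, so $b=0$.

Now take $f_\epsilon$, a point of $\Sigma$, and a unit vector $e\in\mathbb R^l$ orthogonal to $u$. Consider the plane spanned by the vectors $a=e$ and $z'=e$. It is invariant under $B$, which acts on it by $\left(\begin{smallmatrix}-2&1\\1&-1\end{smallmatrix}\right)$. The orthogonal projection onto this plane commutes with $B$, and in this plane $(B-I)^{-1}(1,0)=-\frac15(2,1)$.

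Let $\zeta=E\chi\in\mathcal Z$, and put $\alpha_1=e\cdot z'$ and $\alpha_2=e\cdot z''$. Project the equation $A\zeta=0$ onto the plane. By (A.4) and the first two rows of (A.5),
$$(-\alpha_1-\alpha_2,\ -\alpha_2)-\tfrac15\cdot50\,\epsilon\chi_2\,(e\cdot V)\,(2,1)=0 .$$
Hence $\alpha_1=-10\epsilon\chi_2(e\cdot V)$.

Next regard $e$ as a direction in $u$-space. Then $He=e$ and $\partial_eB\,\zeta=(\epsilon\chi_1e,0,0)$. By (A.3),
$$e\cdot\mu[\chi,\chi^*]=\big(-\tfrac15\epsilon\chi_1\big)\big(-10\epsilon\chi_2^*\,(e\cdot V)\big)=2\epsilon^2\chi_1\chi_2^*\,(e\cdot V).$$
Thus $e\cdot b=\epsilon^2e\cdot V$. By Lemma 4.1(c), $b$ is tangent to $\Sigma$, so $b=\epsilon^2V$. ∎

## Appendix B: Proof of Proposition 4.3

### B.1 Expansions in the Region $\mathcal G$

All Taylor coefficients below are evaluated at $(0,w)$. The matrix $A$ commutes with $\Pi$ and is uniformly invertible on the range of $\Pi$. We write $A^{-1}$ for that inverse. We have
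$$\nu=A\Pi\zeta+O(|s|\,\|\zeta\|+\|\zeta\|^3).$$
On $\mathcal G$, this gives $\|\Pi\zeta\|=O(\sigma^2+r\|\zeta\|)$, with a constant independent of $r$. Since $\zeta=E\chi+\Pi\zeta$ and $r$ is small, we obtain in turn
$$\zeta=O(\sigma^{1/2}),\qquad s=O(\sigma),\qquad w-\tilde w=O(\sigma),\qquad \Pi\zeta=O(\sigma^{3/2}).\tag{B.1}$$

Let $\mu_s$ be the $s$-component of $\mu$, and define
$$s_2=\sigma+\tfrac12\mu_s[\chi,\chi],\qquad Y=s_2\,\partial_sA\,E\chi+Z_3[E\chi],\qquad P=LY,\qquad \zeta_3=-A^{-1}\Pi Y .$$
By (4) and (B.1), $s=s_2+O(\sigma^2)$ and $Z=A\Pi\zeta+Y+O(\sigma^{5/2})$. Applying $L$ and $\Pi$, and using $\nu=O(\sigma^2)$, we get
$$LZ=P+O(\sigma^{5/2}),\qquad \Pi\zeta=\zeta_3+O(\sigma^2),\qquad Z=EP+O(\sigma^2).\tag{B.2}$$
In particular, $Z=O(\sigma^{3/2})$ and $MZ=O(\sigma^2)$. The $y$-derivatives of $\chi$ and $\nu$ are $O(\sigma^{1/2})$, and $\partial_\zeta Z=A+O(\sigma)$. Hence
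$$F\chi=P+O(\sigma^{5/2}),\qquad F\nu=A\nu+O(\sigma^{5/2}).\tag{B.3}$$

Differentiating $y-G$ along $F=(MZ,Z)$ gives the exact identity
$$F(\sigma,\tilde w)=(\chi\wedge LZ)\,b(w)+(M-M_1[E\chi])Z-M_1[ELZ]\,\Pi\zeta-\partial_yG\,MZ .$$
The last three terms are $O(\sigma^3)$. The first has no $s$-component, by Lemma 4.1(c). Therefore
$$F\tilde w=(\chi\wedge P)\,b(\tilde w)+O(\sigma^3),\qquad F\sigma=S+O(\sigma^{7/2}),\tag{B.4}$$
where $S$ is the $s$-component of
$$\big(M_1[\zeta_3]+s_2\,\partial_sM_1[E\chi]+M_3[E\chi]\big)EP-M_1[EP]\zeta_3-\partial_yG|_{\zeta=E\chi}\,M_1[E\chi]EP .\tag{B.5}$$

Give $\chi$ weight one and $\sigma$ weight two. Then $P$ and $S$ are homogeneous polynomials in $(\sigma,\chi)$ of weights three and six. Their coefficients are continuous in $w$ and in $(f,\tau)$.

### B.2 Choice of $\Lambda$ and $\Lambda'$

We compute $P$ and $S$ for $(f_0,0)$ on $\Sigma$. On the block $(\xi,\bar\xi)$, equation (A.6) gives $E\chi=(\chi,\chi)$ and $L\zeta=(\xi+2\bar\xi)/3$. On this block, $A=B-B^{-1}B_1$ for all small $s$. So $\partial_sA=B_1+(B^{-1}B_1)^2$, and
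$$\partial_sA\,E\chi=(3\chi,\tfrac{15}2\chi),\qquad L\,\partial_sA\,E=6I .$$

First omit the term $Q$. The function is then invariant under rotations of $u$, and under $O(2)$ acting simultaneously on $\xi$ and $\bar\xi$. Every $O(2)$-equivariant cubic map of the plane is a real multiple of $\|\chi\|^2\chi$. Hence $P=6\sigma\chi+c_*\|\chi\|^2\chi$ for a constant $c_*$.

Now restore $Q$. It is quartic in $\zeta$, so it does not change $A$, $M_1$, $E$, $L$ or $G$. It also vanishes identically in $\zeta$ when $y\in\Sigma$. By the cubic terms of (A.1), it therefore adds $(B-\lambda)^{-1}\nabla_\zeta\partial_eQ$ to $M_3^Te$ whenever $He=\lambda e$. Taking the combination with coefficients $g=(-1,1,u)$, it adds
$$\Lambda B^{-1}\nabla_\zeta\|\xi\|^4-18(B-I)^{-1}\nabla_\zeta Q_*$$
to $Z_3$. The two contributions of $\Lambda'$ cancel.

At $\zeta=E\chi$, we have $\nabla_\zeta Q_*=\|\chi\|^2(-J\chi,J\chi)$. The vector added to $Z_3$ is thus $\|\chi\|^2(-4\Lambda\chi-9J\chi,\ 6J\chi)$. Its image under $L$ is $\|\chi\|^2(-\frac43\Lambda\chi+J\chi)$. With $\Lambda=\frac34(c_*+6)$, we obtain
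$$P=6(\sigma-\|\chi\|^2)\chi+\|\chi\|^2J\chi .\tag{B.6}$$

Since $Z_3$ does not depend on $\Lambda'$, that constant enters (B.5) only through $M_3$. Its contribution to $S$ is
$$-\Lambda'\big\langle B^{-1}\nabla_\zeta Q_*,EP\big\rangle=-\tfrac12\Lambda'\|\chi\|^2(\chi\wedge P)=-\tfrac12\Lambda'\|\chi\|^6 .$$
Put $\alpha=\|\chi\|^2/\sigma$. Fix $\Lambda'$ so large that $S\le-4\sigma^3$ whenever $\alpha\in[1/2,2]$.

By homogeneity and continuity, we may take $r$ and $\kappa$ so small that
$$\Big|\frac{2\chi\cdot P}{\sigma^2}-12\alpha(1-\alpha)\Big|\le\frac12,\qquad \frac15\le\frac{\chi\wedge P}{\sigma^2}\le5,\qquad S\le-3\sigma^3\tag{B.7}$$
for all $\kappa$-close pairs, all $w\in\mathcal W_{2r}$ and all $\alpha\in[1/2,2]$.

### B.3 One Step of the Algorithm

The eigenvalues of $A_0$ on its range are $-1$ and $-3/2$. We can therefore choose an inner product on $\mathbb R^k$ such that $\langle A_0\nu,\nu\rangle_*\le-\frac12\|\nu\|_*^2$ on that range. For small $r$, $\kappa$ and $\eta_0$, it follows that
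$$\|(I+\eta A)\nu\|_*\le(1-\eta/3)\|\nu\|_*\quad\text{on the range of }\Pi(w).$$

Let $x\in\mathcal G\cap\mathcal N_{r/2}$ and $x^+=x+\eta F(x)$. For small $\bar\sigma$, the segment from $x$ to $x^+$ lies in $\mathcal N_r$. Each function $\psi$ in (4) satisfies
$$\psi(x^+)=\psi(x)+\eta F\psi(x)+O(\eta^2\sigma^3).$$
Combine this with (B.3), (B.4) and (B.7), and take $\eta_0$ and $\bar\sigma$ small. For a constant $C$, we obtain
$$\eta\sigma^3\le\sigma-\sigma^+\le C\eta\sigma^3,\tag{B.8}$$
$$\big|\alpha^+-\alpha-12\eta\sigma\alpha(1-\alpha)\big|\le\eta\sigma,\tag{B.9}$$
$$\|\nu^+\|_*\le(1-\eta/3)\sigma^2+C\eta\sigma^{5/2}\le(\sigma^+)^2,\tag{B.10}$$
$$\tilde w^+=\tilde w+\Delta\, b(\tilde w)+O(\sigma-\sigma^+),\qquad \Delta:=\eta\,(\chi\wedge P)\in[\tfrac15\eta\sigma^2,\ 5\eta\sigma^2].\tag{B.11}$$

By (B.9), the increment of $\alpha$ is smaller than $1/4$ in absolute value. It is positive for $\alpha\in[1/2,3/4]$ and negative for $\alpha\in[3/2,2]$. Thus $\alpha^+\in[1/2,2]$. Together with (B.8) and (B.10), this shows that $x^+\in\mathcal G$.

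Since $b$ conserves $\mathcal I$, equation (B.11) also gives
$$\|\mathcal I(\tilde w^+)-\mathcal I(\tilde w)\|=O(\sigma-\sigma^+).\tag{B.12}$$

### B.4 Completion of the Proof

**(a)** For $f_0$, the level set $\{\mathcal I=c_0\}$ is $\Sigma$. We can therefore choose $\beta>0$, and decrease $\kappa$, so that
$$w\in\mathcal W_{2r}\ \text{ and }\ \|\mathcal I(w)-c_0\|\le2\beta\quad\Longrightarrow\quad w\in\mathcal W_{r/4}.$$

We argue by induction. Suppose that $x^{(j)}\in\mathcal G\cap\mathcal N_{r/2}$ for all $j<t$. Then $x^{(t)}\in\mathcal G$, and summing (B.12) gives
$$\|\mathcal I(\tilde w_t)-c_0\|\le\beta+O(\bar\sigma)\le2\beta .$$
Hence $\tilde w_t\in\mathcal W_{r/4}$. By (B.1), $x^{(t)}\in\mathcal N_{r/2}$ when $\bar\sigma$ is small, which completes the induction.

Equation (B.8) gives $\sigma_{t+1}^{-2}-\sigma_t^{-2}\asymp\eta$, which is the stated rate. The estimate for $\|F\|$ follows from (B.2) and the lower bound on $\chi\wedge P$.

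**(b)** Multiply $b$ by a fixed smooth cutoff that equals one on $\mathcal W_{r/2}$ and vanishes outside $\mathcal W_r$. By Lemma 4.2, $b=0$ for $f_0$. For small $\kappa$, the resulting field therefore has Lipschitz constant at most $1/10$. Let $\Phi$ be its flow, and put $T_t=\sum_{j<t}\Delta_j$.

By (B.8) and (B.11), $\Delta_j\le5\log(\sigma_j/\sigma_{j+1})$. Hence, for $j\ge t$,
$$e^{(T_j-T_t)/10}\le(\sigma_t/\sigma_j)^{1/2}.$$
Equation (B.11) also gives $\|\tilde w_{j+1}-\Phi_{\Delta_j}(\tilde w_j)\|=O(\sigma_j-\sigma_{j+1})$. By Gronwall's inequality,
$$\|\Phi_{T_t-T_{j+1}}(\tilde w_{j+1})-\Phi_{T_t-T_j}(\tilde w_j)\|\le C\sigma_t^{1/2}\,\frac{\sigma_j-\sigma_{j+1}}{\sigma_j^{1/2}}\le2C\sigma_t^{1/2}\big(\sigma_j^{1/2}-\sigma_{j+1}^{1/2}\big).\tag{B.13}$$

Taking $t=0$ shows that $w^*(0):=\lim_j\Phi_{-T_j}(\tilde w_j)$ exists. Put $w^*(T)=\Phi_T(w^*(0))$. Summing (B.13) over $j\ge t$ gives
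$$\|\tilde w_t-w^*(T_t)\|\le2C\sigma_t .$$
The flow $\Phi$ conserves $\mathcal I$, and $\|\mathcal I(w^*(0))-c_0\|\le2\beta$. So $w^*$ stays in $\mathcal W_{r/4}$, where it is an integral curve of $b$. The bound for $x^{(t)}$ follows from (B.1).

**(c)** Let $\Pi_0$ be the value of $\Pi$ for $(f_0,0)$ on $\Sigma$, and consider the map
$$x\mapsto(\sigma,\tilde w,\chi,\Pi_0\nu).$$
For $(f_0,0)$, it agrees to first order along $\Sigma$ with the linear isomorphism $(y,\zeta)\mapsto(y,L\zeta,A_0\zeta)$ onto $\mathbb R^d\times\mathbb R^2\times\operatorname{ran}A_0$. For small $r$ and $\kappa$, it is therefore a chart whose image contains a fixed neighborhood of the image of $\Sigma$. Moreover, $\Pi_0\nu=0$ only if $\nu=0$.

Decrease $\kappa$ and $\bar\sigma$ if necessary. Let $\mathcal B$ be the closed ball of radius $2C\sigma_0$ about $w^\dagger$. For each $\tilde w_0\in\mathcal B$, the chart then provides an initial point with the prescribed values of $\sigma,\chi,\nu$. This point depends continuously on $\tilde w_0$ and satisfies the hypotheses of the proposition.

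By (a) and (B.13), the limit defining $w^*(0)$ is uniform in $\tilde w_0$, so it is continuous. It differs from $\tilde w_0$ by at most $2C\sigma_0$. Therefore $\tilde w_0\mapsto w^\dagger+\tilde w_0-w^*(0)$ maps $\mathcal B$ continuously into itself. At a fixed point, which exists by Brouwer's theorem, we have $w^*(0)=w^\dagger$. ∎

## Appendix C: Proof of Proposition 4.4

Write $q=(s,\zeta)$ and $\bar q=(s,-\zeta)$. We call an object *symmetric* if it is invariant under $q\mapsto\bar q$.

**Lemma C.1.** *Let $\pi$ be a symmetric probability measure with a positive density on $[-3,3]^{k+1}$. Let $\psi$ be a symmetric, real analytic, vector-valued function on $\mathbb R^{k+1}$ with bounded derivatives of all orders. Suppose that $\int\psi\,d\pi=0$. For all large $n$, there is a symmetric set of $2n$ distinct points over which $\psi$ sums to zero. These sets can be chosen uniformly bounded, with empirical measures tending weakly to $\pi$.*

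*Proof.* Replace the target space of $\psi$ by the span of its values. The matrix $\int D\psi\,D\psi^Td\pi$ is then positive definite. Indeed, a null vector $e$ makes $e\cdot\psi$ constant on the cube. That constant is zero, so $e\cdot\psi=0$ everywhere by analyticity, and $e=0$.

Take symmetric sets of $2n$ distinct points in the cube whose empirical measures $\pi_n$ tend weakly to $\pi$. Symmetrized i.i.d. samples have this property almost surely. Put
$$\Theta_n(c)=\int\psi\big(q+\nabla(c\cdot\psi)(q)\big)\,d\pi_n(q).$$
These maps converge in $C^1$ near $c=0$ to a map that vanishes at $0$ and has an invertible derivative there. So $\Theta_n$ has a zero $c_n\to0$ for all large $n$.

For small $c$, the map $q\mapsto q+\nabla(c\cdot\psi)(q)$ is injective and commutes with the reflection. Applying it with $c=c_n$ gives the required sets. ∎

**Proof of Proposition 4.4.**

*Step 1: admissibility is a linear condition.* Let $\mathcal P$ be the space of symmetric polynomials in $q$ of degree at most three. Let $j^3$ denote the Taylor polynomial of degree three at $q=0$. Put $B_0=\mathrm{diag}(0,-I,-2I)$. The matrices of the form (3) make up an affine space $B_0+\mathcal E$, where $\mathcal E$ is a linear space.

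Let $\tilde p(w,q)$ be positive and symmetric. Then $\theta^{-1}\log\tilde p$ is admissible exactly when, at $q=0$ and for every $w$,
$$\partial_s\tilde p=-\theta\tilde p,\qquad \partial_s^2\tilde p=\theta^2\tilde p,\qquad \nabla_\zeta^2\tilde p-\theta\tilde pB_0\in\mathcal E,\qquad \partial_s\nabla_\zeta^2\tilde p=\theta\tilde pB_1-\theta\nabla_\zeta^2\tilde p .$$
These conditions say that $j^3\tilde p(w,\cdot)$ lies in a linear subspace $\mathcal J\subset\mathcal P$ that does not depend on $w$.

*Step 2: removing the smoothing bias.* For a symmetric function $\psi_0$ on $[-3,3]^{k+1}$, extended by zero, put $\mathcal T_h\psi_0=j^3(\varphi_h*\psi_0)$. The restriction of $\mathcal T_h$ to $\mathcal P$ tends to the identity as $h\to0$. For small $h$, define on $[-3,3]^D$
$$p_h(w,\cdot)=p(w,\cdot)+(\mathcal T_h|_{\mathcal P})^{-1}\big(j^3p(w,\cdot)-\mathcal T_hp(w,\cdot)\big).$$
The correction tends to zero uniformly, together with each of its derivatives. So $p_h>0$ for small $h$, and $\varphi_h*p_h\to p$ in $C^{12}([-2,2]^D)$. By construction,
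$$\mathcal T_hp_h(w,\cdot)=j^3p(w,\cdot)\in\mathcal J .\tag{C.1}$$

*Step 3: discretization.* Fix $h$. Let $\pi_w$ be the probability measure proportional to $p_h(w,q)\,dq$. Let $\psi(q')$ be the class in $\mathcal P/\mathcal J$ of
$$j^3\big(\varphi_h(\cdot-q')+\varphi_h(\cdot-\bar q')\big).$$
Its components are polynomials times a Gaussian. By (C.1), $\int\psi\,d\pi_w=0$ for every $w$.

Choose distinct points $W_1,\dots,W_{n_1}$ whose empirical measure approximates the normalized $w$-marginal of $p_h$. For each $W_i$, Lemma C.1 gives points $q_{i,1},\dots,q_{i,2n_2}$ approximating $\pi_{W_i}$, with the same $n_2$ for all $i$. Let $\mathcal X_h$ consist of the points $(W_i,q_{i,j})$. Its KDE is
$$\hat p(w,q)=\frac1{2n_1n_2}\sum_i\varphi_h(w-W_i)\sum_j\varphi_h(q-q_{i,j}).$$
Each inner sum is symmetric and has its Taylor polynomial in $\mathcal J$. By Step 1, $\hat f$ is admissible.

Taking first $n_1$ and then $n_2$ large makes the empirical measure arbitrarily close to $p_h/\int p_h$ in the weak topology. For fixed $h$, it also makes $\hat p$ arbitrarily close to $\varphi_h*p_h/\int p_h$ in $C^{12}([-2,2]^D)$. Choose both errors to be at most $h$. Step 2 then gives the claimed convergence. ∎

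## Appendix D: Proofs of Theorem 3.1 and Corollaries 3.2–3.4

**Proof of Theorem 3.1.** Fix $\epsilon,\theta>0$ such that $(f_\epsilon,\theta)$ is $\kappa/2$-close. Apply Proposition 4.4 to $f_\epsilon$ to obtain $p$, $\mathcal X_h$ and $\hat f$. Fix a variant, that is, a value $\tau\in\{0,\theta\}$. For small $h$, the pair $(\hat f,\tau)$ is $\kappa$-close and $\eta=\theta h^2\le\eta_0$. The SCMS algorithm is the iteration (2) for this pair.

*Invariant spheres.* For $f_\epsilon$, the map $w\mapsto(\mathcal I(w),u/\|u\|)$ is a diffeomorphism near $\Sigma$. Suppose that $f$ is admissible and near $f_\epsilon$, and that $c$ is near $c_0$. Then the level set $\{\mathcal I=c\}$ in $\mathcal W_r$ is the image of an embedding $\iota_c$ of $\Omega_m$, inverse to $w\mapsto u/\|u\|$.

The field $b$ is tangent to this level set. Let $V_c$ be the pullback of $\epsilon^{-2}b$ by $\iota_c$. It depends continuously on $(f,c)$ in the $C^1$ norm, and it equals $V$ at $(f_\epsilon,c_0)$ by Lemma 4.2. We can thus choose $\beta_1\in(0,\beta/3)$ such that $\|V_c-V\|_{C^1}<\delta$ whenever $\|c-c_0\|\le3\beta_1$. This holds for $f=f_\epsilon$, and for $f=\hat f$ when $h$ is small.

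For $f=\hat f$, the image of $\iota_c$ lies in $\hat R_d$, because $F=0$ and $\lambda_{d+1}<0$ there.

*The initial points.* Choose $\sigma_1>0$ sufficiently small relative to $\bar\sigma$, $\beta_1$ and $\delta$. Using the functions (4) of the fixed pair $(f_\epsilon,\tau)$, define
$$\mathcal O=\Big\{x\in\operatorname{int}\mathcal N_r:\ \tfrac12\sigma_1<\sigma<2\sigma_1,\ \ \tfrac34<\frac{\|\chi\|^2}{\sigma}<\tfrac32,\ \ \|\nu\|_*<\tfrac12\sigma^2,\ \ \|\mathcal I(\tilde w)-c_0\|<\beta_1\Big\}.$$
Let $\mathrm{pr}(x)$ be the normalized $u$-component of $\tilde w$. This map is surjective, by the chart of Appendix B.4.

As $h\to0$, the functions (4) and $\mathcal I$ for $\hat f$ converge uniformly to those for $f_\epsilon$. For small $h$, every point of $\mathcal O$ therefore satisfies the hypotheses of Proposition 4.3 for $\hat f$, with $\|\mathcal I(\tilde w_0)-c_0\|\le2\beta_1$.

*Conclusion.* Part (a) follows from Lemma 4.1(a) and Proposition 4.3(a).

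For (b), the curve $w^*$ of Proposition 4.3(b) starts within $O(\sigma_1)$ of $\tilde w_0$. It therefore lies in a level set with $\|c-c_0\|\le3\beta_1$. Take $\iota=\iota_c$, $V'=V_c$ and $\gamma(T)=\iota_c^{-1}(w^*(T/\epsilon^2))$, and replace $T_t$ by $\epsilon^2T_t$. The bound on $\gamma(0)$ holds because $\sigma_1$ and $h$ are small.

For (c), take $c=c_0$ and apply Proposition 4.3(c) with $\sigma_0=\sigma_1$. The initial points it provides lie in $\mathcal O$ when $h$ is small. ∎

**Proof of Corollary 3.2.** For $m=1$, let $V$ be the unit rotation field and let $\delta=1/2$. Then $V'$ has no zero, so every orbit is the whole circle.

For $m\ge2$, let $V$ have an attracting hyperbolic periodic orbit. This orbit has a fixed neighborhood that is attracted to a periodic orbit of $V'$, for every $V'$ sufficiently $C^1$-close to $V$. Take $\delta$ small. Restrict $\mathcal O$ to the points whose image under $\mathrm{pr}$ is at distance less than $\delta$ from the periodic orbit of $V$.

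In both cases, Theorem 3.1(b) identifies the set of accumulation points as a closed curve. The open set has positive mass under $p$ and does not depend on $h$. The last assertion then follows from weak convergence of the empirical measures. ∎

**Proof of Corollary 3.3.** We use the structural stability of hyperbolic sets (Katok and Hasselblatt, 1995, Section 18.2). Every $V'$ sufficiently $C^1$-close to $V$ has a compact invariant set that is homeomorphic to the given basic set, by a map preserving oriented orbits. This set is therefore the $\omega$-limit set of an integral curve of $V'$. Apply Theorem 3.1(c) to that curve. ∎

**Proof of Corollary 3.4.** Let $\bar x^{(t)}$ be the sequence (2) for $(f_\epsilon,\tau)$, with $\eta=\theta h^2$ and initial point $x^{(0)}$. The constants in Proposition 4.3 do not depend on $\eta$. Hence there is a number $S_1$, independent of $h$, such that for $\eta t\ge S_1$,
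$$\theta\, p(\bar x^{(t)})\,\|F(\bar x^{(t)})\|\le\varepsilon_{\rm tol}/2 .$$

Over the range $S_1\le\eta t\le S_2$, the time $T_t$ increases by at least a constant multiple of $\log S_2$, once $S_2$ is large. The angle of the $u$-component of $w^*$ increases at rate at least $\epsilon^2/2$. So we can fix $S_2$ such that the $u$-component of $\bar x^{(t)}$ makes $N+1$ turns in this range.

The set $\mathcal N_{2r}$ lies in the interior of the cube, where $p$ is smooth and positive. Under the bandwidth conditions, $\hat p$ and its derivatives up to order two converge to those of $p$ uniformly on $\mathcal N_{2r}$, in probability. Indeed, the bias tends to zero, and the stochastic error is $O_P\big((\log n/(nh^{D+4}))^{1/2}\big)$ (Einmahl and Mason, 2005, applied to the kernel and its derivatives).

By the eigengap, the sample field $\hat F$ then satisfies $\sup_{\mathcal N_r}\|\hat F-F\|\to0$ in probability. The field $F$ is Lipschitz, and $\bar x^{(t)}\in\mathcal N_{r/2}$. The discrete Gronwall inequality gives
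$$\max_{\eta t\le S_2}\|x^{(t)}-\bar x^{(t)}\|\to0\quad\text{in probability}.$$
Since $\hat U\nabla\hat p=\theta\hat p\hat F$, both assertions follow. ∎
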